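\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\g}{\,|\,}
\newcommand{\clusters}{\boldsymbol{\kappa}}
\newcommand{\sizes}{\boldsymbol{\mu}}
\newcommand{\NB}{\textrm{NegBin}}

\title{A Short Proof of the Microclustering Property\\ via Cluster Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Clustering models for entity resolution should place only a vanishing
fraction of the data points in any one cluster. Zanella et al.\ proved
that this microclustering property holds when the number of clusters
and the cluster sizes are negative binomial. However, their proof
takes four lemmas and relies on tail estimates for the beta and
binomial distributions. We give a short proof that works by splitting
a large cluster in two. It needs only a union bound, Markov's
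inequality, and two ratios of negative binomial probabilities. It
covers all parameter values, yields an explicit bound for every number
of data points, and also applies when the negative binomial
distributions are truncated.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In many databases, each entity accounts for only a handful of records,
no matter how many records there are. A prior over partitions of the
records should therefore make very large clusters unlikely. Miller et
al.~\cite{miller15} and Zanella et al.~\cite{zanella16} formalized
this requirement as the microclustering property and proposed the
negative binomial--negative binomial (NBNB) model to meet it. The main
theorem of Zanella et al.\ states that the untruncated form of this
model has the property. Their proof first shows that the number of
clusters diverges, and then bounds the tail of a beta--binomial
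distribution uniformly in the number of data points. Related results
use heavier tools. Betancourt et al.~\cite{betancourt22} used renewal
theory to study a neighboring class of models and established the
property for that class, while Gourdon~\cite{gourdon98} and
Stufler~\cite{stufler22} obtained limit laws for the largest cluster
of a Gibbs partition, under regularity assumptions, via singularity
analysis and local limit theorems, respectively. We show that the
theorem follows from a single comparison: a large number of data
points is far more likely to be the combined size of two clusters than
the size of one. We recall the property in
section~\ref{sec:microclustering} and the model in
section~\ref{sec:models}. In section~\ref{sec:proof}, we prove the
theorem and compare the argument to previous work.

\section{The Microclustering Property}
\label{sec:microclustering}

For each $n = 1, 2, \ldots$, let $C_n$ be a random partition of
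$[n] = \{1, \ldots, n\}$ whose largest cluster has size $M_n$. The
microclustering property~\cite{miller15,zanella16} asks that
$P(M_n \,/\, n \geq \epsilon) \rightarrow 0$ as
$n \rightarrow \infty$ for every $\epsilon > 0$. The models below
generate a partition of a random number $N$ of data points. As in
\cite[appendix B]{zanella16}, the $n^{\textrm{th}}$ partition in the
sequence is obtained by conditioning on $N = n$.

\section{Kolchin Partition Models}
\label{sec:models}

A Kolchin partition (KP) model~\cite{zanella16,pitman06} is specified
by two distributions $\clusters = (\kappa_k)$ and $\sizes = (\mu_m)$
over the nonnegative integers. We draw, all independently,
\begin{equation}
K \sim \clusters \quad \textrm{and} \quad N_1, N_2, \ldots \sim \sizes,
\end{equation}
and write $S_k = N_1 + \cdots + N_k$, with $S_0 = 0$. The $N = S_K$
data points are then divided uniformly at random into clusters of
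sizes $N_1, \ldots, N_K$, and any empty clusters are discarded. Thus,
$M_N = \max_{i \leq K} N_i$ whenever $N \geq 1$.

\subsection{The Untruncated NBNB Model}
\label{sec:nbnb}

Fix $a, r > 0$ and $q, p \in (0,1)$. The untruncated NBNB model takes
$\clusters = \NB(a,q)$ and $\sizes = \NB(r,p)$, i.e.,
\begin{equation}
\label{eqn:nbnb}
\kappa_k = \frac{a^{(k)}}{k!}\,(1-q)^a\,q^k
\quad \textrm{and} \quad
\mu_m = \frac{r^{(m)}}{m!}\,(1-p)^r\,p^m
\end{equation}
for $k, m \geq 0$, where $x^{(m)} = x\,(x+1)\cdots(x+m-1)$ and
$x^{(0)} = 1$.

\section{Proof of the Microclustering Property for the Untruncated NBNB Model}
\label{sec:proof}

\begin{theorem}[{\cite[theorem 1]{zanella16}}]
\label{theorem:main}
In the KP model defined by equation~\ref{eqn:nbnb}, for every
$\epsilon > 0$,
\begin{equation*}
P(M_N \,/\, N \geq \epsilon \g N = n) \rightarrow 0
\quad \textrm{as } n \rightarrow \infty.
\end{equation*}
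\end{theorem}

We need one fact about each of the two distributions. First, for all
$k \geq 1$,
\begin{equation}
\label{eqn:kappa}
\frac{\kappa_{k+1}}{\kappa_k} = q\,\frac{k+a}{k+1} \geq q\,\frac{k}{k+1}.
\end{equation}
Second, $\sizes$ has generating function
$\left((1-p)\,/\,(1-ps)\right)^r$, so $S_2 \sim \NB(2r,p)$ and
\begin{equation}
\label{eqn:rho}
\rho_m := \frac{P(S_1 = m)}{P(S_2 = m)}
= (1-p)^{-r} \prod_{j=0}^{m-1} \left(1 - \frac{r}{2r+j}\right).
\end{equation}
This ratio decreases to zero as $m \rightarrow \infty$ because
$\sum_j r \,/\, (2r+j) = \infty$.

\begin{lemma}
\label{lemma:split}
For all positive integers $k$, $m$, and $n$,
\begin{equation*}
P\Big(\max_{i \leq k} N_i \geq m,\ S_k = n\Big)
\leq \frac{2n\rho_m}{m}\,\frac{k}{k+1}\,P(S_{k+1} = n).
\end{equation*}
\end{lemma}

We deduce the theorem now and verify the lemma immediately afterward.

\begin{proof}[Proof of theorem~\ref{theorem:main}]
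Multiply the inequality in lemma~\ref{lemma:split} by $\kappa_k$ and
sum over $k \geq 1$. Via equation~\ref{eqn:kappa},
\begin{equation}
\label{eqn:bound}
P(M_N \geq m,\ N = n)
\leq \frac{2n\rho_m}{qm} \sum_{k=1}^{\infty} \kappa_{k+1}\,P(S_{k+1} = n)
\leq \frac{2n\rho_m}{qm}\,P(N = n).
\end{equation}
Dividing by $P(N = n) > 0$ and taking $m = \lceil \epsilon n \rceil$,
we obtain
\begin{equation*}
P(M_N \,/\, N \geq \epsilon \g N = n)
\leq \frac{2\rho_{\lceil \epsilon n \rceil}}{q\,\epsilon} \rightarrow 0.
\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of lemma~\ref{lemma:split}]
We single out one large cluster and replace it with two clusters of
the same total size:
\begin{align*}
P\Big(\max_{i \leq k} N_i \geq m,\ S_k = n\Big)
&\leq k \sum_{j \geq m} P(S_1 = j)\,P(S_{k-1} = n-j)\\
&\leq k\,\rho_m \sum_{j \geq m} P(S_2 = j)\,P(S_{k-1} = n-j)\\
&= k\,\rho_m\,P(S_2 \geq m,\ S_{k+1} = n)\\
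&\leq k\,\rho_m\,\frac{2n}{(k+1)\,m}\,P(S_{k+1} = n).
\end{align*}
The first line is a union bound over the $k$ clusters. The second
holds because $\rho_j \leq \rho_m$ for $j \geq m$. The third holds
because $S_{k+1} - S_2$ is independent of $S_2$ and distributed as
$S_{k-1}$. The fourth is Markov's inequality: given $S_{k+1} = n$, the
sizes $N_1, \ldots, N_{k+1}$ are identically distributed and sum to
$n$, so $S_2$ has conditional mean $2n \,/\, (k+1)$.
\end{proof}

\subsection{Comparison to Previous Work}
\label{sec:comparison}

The closest earlier argument is the original one~\cite[appendix
B]{zanella16}, and we take two ideas from it: the union bound, and the
comparison of $K = k$ with $K = k+1$. There, the comparison is made
for each fixed $k$ and serves only to show that $K$ diverges. The
factor of $k$ from the union bound must then be overcome separately.
This is done by identifying the conditional distribution of $N_1$ as
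beta--binomial, cutting the beta variable at a threshold of order
$\log(k) \,/\, k$, and applying Stirling's approximation on one side
and a Chernoff bound on the other. An iterated limit joins the two
parts.

Here, the comparison is applied to the large cluster itself. The small
factor $\rho_m$ is then the same for every $k$, so it is enough to
cancel the factor of $k$, and Markov's inequality does this. As a
result, we need neither the divergence of $K$ nor the conditional
distribution of $N_1$, and the tail estimates and the iterated limit
disappear.

The remaining ingredients are classical. The recursion in
equation~\ref{eqn:kappa} and the symmetry identity for the conditional
mean are the basis of Panjer's algorithm for compound
distributions~\cite{panjer81}. The ratio in equation~\ref{eqn:rho} is
familiar from the theory of subexponential
distributions~\cite{chover73}, where its limit is positive and the
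associated Gibbs partitions can have one giant
cluster~\cite[theorem 3.11]{stufler22}. Finally, showing that an event
is rare by modifying its outcomes into a much more probable set of
outcomes is the idea behind switching arguments in combinatorics. We
are not aware of an earlier proof of theorem~\ref{theorem:main} along
these lines.

\section{Summary}
\label{sec:summary}

Under the NBNB model, adding a cluster costs at most a constant factor
in probability, while sharing $m$ data points between two clusters
gains a factor that grows without bound in $m$. We showed that these
two facts suffice for the microclustering property. The resulting
bound, equation~\ref{eqn:bound}, holds for every $n$, although we make
no claim that it is sharp. Because the proof uses nothing else about
$\clusters$ and $\sizes$, it also applies to other KP models. In
appendix~\ref{sec:truncated}, we illustrate this with the truncated
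NBNB model with fixed parameters, for which Zanella et
al.~\cite{zanella16} reported simulation evidence.

\appendix

\section{The Microclustering Property for the Truncated NBNB Model}
\label{sec:truncated}

\begin{theorem}
\label{theorem:truncated}
For fixed $a, r > 0$ and $q, p \in (0,1)$, theorem~\ref{theorem:main}
remains true when both distributions in equation~\ref{eqn:nbnb} are
truncated to $\{1, 2, \ldots\}$.
\end{theorem}

\begin{proof}
We mark quantities in the truncated model with a prime. Truncation
multiplies $\kappa_1, \kappa_2, \ldots$ by a common constant, so
equation~\ref{eqn:kappa} still holds. For $m \geq 2$, removing the two
outcomes in which $N_1$ or $N_2$ is zero gives
\begin{equation*}
P(S_2' = m) = \frac{P(S_2 = m) - 2\mu_0\,\mu_m}{(1-\mu_0)^2} > 0,
\quad \textrm{so} \quad
\rho_m' = \frac{P(S_1' = m)}{P(S_2' = m)}
= \frac{1-\mu_0}{\rho_m^{-1} - 2\mu_0}.
\end{equation*}
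Therefore, $\rho_2', \rho_3', \ldots$ also decreases to zero, and the
proof of lemma~\ref{lemma:split} applies for all $m \geq 2$. (If
$P(S_{k+1}' = n) = 0$, both sides of its last inequality are zero.)
Because $\lceil \epsilon n \rceil \geq 2$ for large $n$, the proof of
theorem~\ref{theorem:main} applies as well.
\end{proof}

Like theorem~\ref{theorem:main}, this result concerns fixed
parameters. It does not cover the model in which $r$ and $p$ are given
priors.

\end{document}
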